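# One Sensor per Leak: Sharp Sensor Budgets for Estimating Sparse Emission Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many sensors are needed to estimate sparse leaks in a large field of potential emission sources, and how those sensors must be distributed. The forward model is the Gaussian plume under random wind. A design is called robust if its Integrated Mean Squared Error (IMSE) per source vanishes with the noise level, the size of the field being sent to infinity first.

It is shown that the threshold for robustness is exactly one sensor per expected leak. Every layout that exceeds this density locally becomes robust after an arbitrarily small random perturbation, whatever the wind distribution. No layout that falls below it on a positive fraction of the field is robust.

It is then shown that convex regularization cannot reach this threshold. If sources leak with probability $p$, the non-negative elastic net and every other separable convex penalty need at least $2/(1+p)$ sensors per leak, for every layout and indeed for every forward matrix. This constant is best possible: equally spaced sensors attain it for a line of sources.

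## 1 INTRODUCTION

### 1.1 An Overview

An oil and gas basin contains thousands of potential methane sources, few of which leak at any one time. Liu et al. (2025) formulated the monitoring of such a field as a bilevel problem. Its lower level estimates the emission rates by a non-negative elastic net. Its upper level moves a given number of sensors so as to reduce the IMSE, averaged over leaks and winds. Their guarantees concern the convergence of the optimization algorithms, and three questions about the optimum itself remain.

(i) *The budget.* How many sensors does the best layout need?

(ii) *The locations.* Which layouts succeed with that many sensors, and does the answer depend on the wind?

(iii) *The estimator.* Does the elastic net waste sensors, even when the upper level is solved to global optimality?

This paper answers the three questions for large fields and small noise.

### 1.2 A Review on Sampling Thresholds for Sparse Recovery

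Consider $\Phi=F\theta+\sigma\epsilon$, where $F$ is an $n\times N$ matrix and each entry of $\theta$ is non-zero with probability $p$. Wu and Verdú (2012) proved that the optimal threshold is $n/N=p$ and that Gaussian matrices attain it. Spatially coupled random matrices attain it with message passing (Krzakala et al., 2012; Donoho et al., 2013). For Gaussian matrices and non-negative $\ell_1$ minimization, the threshold is asymptotic to $2p\log(1/p)$ as $p\to0$ (Donoho and Tanner, 2009). These results do not settle the sensor allocation problem, for three reasons.

- The entries of $F$ cannot be chosen. Each row is fixed by two coordinates, and neighboring columns can be nearly parallel. Javanmard and Montanari (2012) pointed out the difficulty of realizing the optimal ensembles physically. They proposed a more realistic scheme based on Gabor measurements, with empirical support.
- Dimension counting shows that generic measurements identify the parameters of an analytic model (Sontag, 2002). However, the tolerable noise may then shrink to zero as the field grows. The plume kernel is also neither analytic nor summable over the field.
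- Lower bounds for convex penalties under Gaussian designs (Celentano and Montanari, 2022) do not apply once the design is optimized.

### 1.3 Other Related Work

In one dimension, $2k+1$ samples of a Gaussian blur determine $k$ non-negative spikes (Eftekhari et al., 2021, following Schiebinger et al., 2018). The associated stability constants grow with $k$. Bernstein and Fernandez-Granda (2019) obtain robustness when the spikes are separated and two samples lie near each. Morgenshtern and Candès (2016) treat locally sparse positive sources with Fourier data. Alberti et al. (2025) recover wavelet-sparse sources of a partial differential equation from random point samples, with sample sizes given up to constants and logarithmic factors. None of these works identifies a sharp threshold for point sensors in an extended field.

Donoho and Tanner (2005) showed that exact non-negative recovery is equivalent to the support being a face of a polytope, and that cyclic polytopes give optimal worst-case guarantees. The constant $2p/(1+p)$ below is implicit in Gale's (1963) description of their faces. What is new here is that it governs approximate recovery by every separable convex penalty, and that it is attained under noise by a physical layout.

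The proofs borrow several ideas. The form of the density criterion and the use of limits of translated configurations come from the sampling theory of Beurling and Landau (Landau, 1967). Lemma 1 is related to unique continuation from measurable sets for non-local equations (Ghosh et al., 2020) and to backward uniqueness in a half-space (Escauriaza et al., 2003). Lemma 2 is the scenario argument of Calafiore and Campi (2006). Random sampling was combined with the Upper Bound Theorem by Clarkson and Shor (1989).

### 1.4 Contributions of this Work

- The sensor budget is determined exactly: one sensor per expected leak (Corollary 1). This appears to be the first proof that point sensors in a dispersion model attain the Wu–Verdú threshold.
- The successful layouts are characterized, up to an arbitrarily small surplus and perturbation, by a counting condition that does not involve the wind (Theorem 1). Any fixed accuracy can be reached with work linear in the number of sources.
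- Every separable convex penalty is shown to need $2/(1+p)$ sensors per leak, for every matrix (Theorem 2). For sparse leaks, even the global optimum of the bilevel problem therefore needs nearly twice the optimal budget, or more.
- This second threshold is attained by equally spaced sensors facing a line of sources (Theorem 3).

Section 2 states the model and Section 3 the main results. Section 4 treats two examples, and Section 5 concludes. All proofs are in the appendices.

## 2 Problem Setup: Sensor Allocation in a Large Field

Let $X$ be a set of $N$ potential sources in the plane, any two at distance at least 1. Source $x$ has stack height $H_x\in[H_-,H_+]$, where $H_->0$. With probability $p_x$ it leaks, and its rate $\theta_x$ then has a density on $[0,1]$ bounded by $\kappa$. Otherwise $\theta_x=0$. The rates are independent.

The wind $\beta\in\mathbb R^2$ has any distribution for which $|\beta|$ stays in a compact subset of $(0,\infty)$. Let $\xi$ and $y$ be the downwind and crosswind components of $s-x$. With eddy diffusivity $K$, the ground-level Gaussian plume kernel is

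$$A_x(s)=\frac{1}{2\pi K\xi}\exp\Big(-\frac{|\beta|\,(y^2+H_x^2)}{4K\xi}\Big)\qquad(\xi>0).\tag{1}$$

As in Stockie (2011), it is zero for $\xi\le0$. Write $f_u=\sum_xu_xA_x$. Sensors at $s_1,\dots,s_n$ give the readings

$$\Phi=F\theta+\sigma\epsilon,\qquad F_{ix}=A_x(s_i),\qquad \epsilon\sim\mathcal N(0,I).\tag{2}$$

The layout, wind, rates and noise are independent. The estimator knows $F$ and $\sigma$, and its IMSE is $\Psi=\mathbb E\|\hat\theta-\theta\|_2^2$. The estimator of Liu et al. (2025) is

$$\hat\theta\in\operatorname*{argmin}_{\vartheta\ge0}\ \frac1{2\sigma^2}\|F\vartheta-\Phi\|_2^2+\lambda_1\|\vartheta\|_2^2+\lambda_2\|\vartheta\|_1.\tag{3}$$

For a sequence of problems with $N\to\infty$, a choice of layouts and estimators is **robust** if

$$\lim_{\sigma\to0}\ \limsup_{N\to\infty}\ \Psi/N=0.\tag{4}$$

The order of the limits means that the precision required of a sensor does not depend on the size of the field.

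For $0<\rho\le1$, the **$\rho$-perturbation** of a layout moves each sensor from its nominal position to an independent uniform point within distance $\rho$. The IMSE then includes an average over these displacements.

Throughout, $c$ and $C$ are positive constants that may depend on the fixed model parameters, but not on $N$ or $\sigma$.

## 3 Estimators and Performance Analysis

### 3.1 The Sparsest Fit and the Optimal Budget

Consider the estimator

$$\hat\theta\in\operatorname{argmin}\big\{\|\vartheta\|_0:\ \vartheta\in[0,1]^X,\ \|F\vartheta-\Phi\|_2^2\le2\sigma^2(n+N)\big\},\tag{5}$$

with $\hat\theta=0$ if the constraints are infeasible. It does not use the leak probabilities.

**Assumption 1** (Two-dimensional field). *For a constant $\Gamma$, we have $X\subset[0,L)^2$, $L^2/\Gamma\le N\le\Gamma L^2$ and $n\le\Gamma L^2$.*

Tile the plane by square **cells** $Q$ of integer side $r$. Let $m(Q)=\sum_{x\in Q}p_x$ be the expected number of leaks in $Q$, and let $n(Q)$ be the number of nominal sensor positions in $Q$. The shortfall from a target of $a$ sensors per leak is measured by

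$$D_r(a)=\sum_Q\big(a\,m(Q)-n(Q)\big)_+,\qquad \Delta(a)=\inf_{r\ge1}\ \limsup_{L\to\infty}\ \frac{D_r(a)}{L^2}.$$

The first step shows that an error at one source is visible from almost all nearby points downwind, however the errors at the other sources are arranged.

**Lemma 1.** *For all $R,\nu,\alpha>0$ there is $\tau>0$, independent of $X$, the heights and the wind, with the following property. If $u\in[-1,1]^X$, $|u_{x_0}|\ge\nu$ and $b$ is an affine function, then*

$$\operatorname{area}\{s:\ |s-x_0|\le R,\ (s-x_0)\cdot\beta>0,\ |f_u(s)-b(s)|\le\tau\}\le\alpha .$$

Next, group the cells into square **blocks** of side $R$, a multiple of $r$. A vector in $\mathbb R^n$ is *blockwise affine* if, for the sensors nominally in any one block, its entries are the values at $s_i$ of one affine function.

**Proposition 1.** *Fix $r$ and $\gamma,\eta,\rho\in(0,1]$. There are a block size $R$ and $\tau>0$ with the following property. Let $X\subset[0,L)^2$ and $N,n\le\Gamma L^2$, fix the wind, and let the layout be $\rho$-perturbed. With probability tending to 1 as $L\to\infty$, uniformly in these data, every $\theta'\in[0,1]^X$ such that*

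$$\|\theta'\|_0\le\|\theta\|_0,\qquad \|F(\theta'-\theta)-b\|_2\le\tau L\ \text{ for some blockwise affine }b,$$

*satisfies*

$$\|\theta'-\theta\|_2^2\le\gamma^{-1}\big(2D_r(1+\gamma)+C\eta L^2\big).$$

*The constant $C$ does not depend on $r,\gamma,\eta,\rho$.*

Proposition 1 and an entropy bound give the main result.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $\Delta(1)>0$, then no estimator is robust, whether or not the layout is perturbed.*

*(b) If $\Delta(1+\gamma)=0$ for some $\gamma>0$, then for every $\rho\in(0,1]$ the $\rho$-perturbed layout with the estimator (5) is robust.*

*(c) In case (b), for each $\varepsilon>0$ there is an estimator that solves $O(N)$ convex quadratic programs of bounded size and has $\limsup_N\Psi/N\le\varepsilon$ for all sufficiently small $\sigma$.*

**Corollary 1.** *Let Assumption 1 hold, let $m=\sum_xp_x\ge cN$, and suppose $n/m\to a$. Let $\Psi^*$ be the infimum of the IMSE over all layouts of $n$ sensors and all estimators. Then*

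$$\lim_{\sigma\to0}\limsup_{N\to\infty}\frac{\Psi^*}{N}=0\quad\text{if }a>1,\qquad\qquad \inf_{\sigma>0}\liminf_{N\to\infty}\frac{\Psi^*}{N}>0\quad\text{if }a<1 .$$

Thus the density of sensors should follow the density of expected leaks. Finer optimization can reduce the error at a given noise level, but it cannot lower the threshold. The perturbation in (b) cannot simply be dropped, because a counting condition does not exclude coincident sensors.

### 3.2 The Limit of Convex Regularization

**Assumption 2** (Identical sources). *The rates are identically distributed, with leak probability $p\in(0,1)$.*

The optimality conditions of (3) express $\hat\theta$ as a coordinatewise monotone function of a vector from a low-dimensional subspace. The next result says that such vectors cannot approximate typical rates.

**Proposition 2.** *Let Assumption 2 hold and let $\delta<2p/(1+p)$. There is $c>0$ such that, for all large $N$, every subspace $V\subset\mathbb R^N$ of dimension at most $\delta N$, and all non-decreasing functions $\psi_x:\mathbb R\to\mathbb R$,*

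$$\mathbb P\Big(\inf_{v\in V}\sum_x\big(\psi_x(v_x)-\theta_x\big)^2<cN\Big)\le e^{-cN}.$$

**Theorem 2.** *Let Assumption 2 hold and let $\delta<2p/(1+p)$. There is $c>0$ such that the following holds for all large $N$ and every matrix $F$ with $n\le\delta N$ rows. With probability at least $1-e^{-cN}$, the solution of (3) satisfies*

$$\|\hat\theta-\theta\|_2^2\ge cN$$

*simultaneously for all $\Phi\in\mathbb R^n$, $\sigma>0$ and $\lambda_1,\lambda_2\ge0$.*

*The same holds if the penalty and constraint in (3) are replaced by any fixed $\sum_xg_x(\vartheta_x)$ with $g_x$ closed, proper and convex. When the minimizer is not unique, the one of least norm is meant.*

Conditioning on the wind gives $\Psi\ge cN/2$ for every layout, including the global optimum of the bilevel problem. Tuning $\lambda_1$ and $\lambda_2$ with knowledge of the true rates does not help. Neither does weighting the penalty according to the layout and wind.

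## 4 Examples

### 4.1 Example I: A Line of Sources

Place sources of equal height at positions $1,\dots,N$ on a line, such as a pipeline. The wind is perpendicular to the line and has random speed. Place sensors at positions $k/\delta$, $0\le k\le\delta N$, on a parallel line at a fixed distance downwind. No perturbation is used.

**Theorem 3.** *Let Assumption 2 hold, let $\delta>2p/(1+p)$, and fix $\lambda_1,\lambda_2\ge0$. For all small $\sigma$, the estimator (3) satisfies*

$$\limsup_{N\to\infty}\Psi/N\le\exp\big(-c\sqrt{\log(1/\sigma)}\big).$$

Hence the constant in Theorem 2 is sharp. For this geometry, equal spacing gives the elastic net the lowest threshold that any matrix can give it. In particular, it removes the factor $\log(1/p)$ incurred by Gaussian matrices.

### 4.2 Example II: Sensor Allocation Over a 2D Domain

Under Assumption 2, an estimator that is affine in $\Phi$ takes its values in an affine space of dimension at most $n$. Therefore $\Psi\ge(N-n)\operatorname{Var}\theta_x$. This covers the linear Gaussian posterior mean used in $A$-optimal design. For a two-dimensional field, the thresholds compare as follows.

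| Estimator | Threshold for $n/N$ | Value at $p=0.05$ |
|---|---|---|
| Linear Gaussian | at least $1$ | at least $1$ |
| Elastic net, or any separable convex penalty | at least $2p/(1+p)$ | at least $0.095$ |
| Sparsest fit, or the best estimator | exactly $p$ | $0.05$ |

Now let the sources fill a square grid, with $p_x=0.02$ in the western half and $p_x=0.20$ in the eastern half. By Theorem 1, a uniformly spread layout has threshold $0.20$ sensors per source. A layout that follows the leak probabilities has threshold $0.11$. Sensors along the boundary of the field do not change $\Delta$, even under a prevailing wind.

## 5 Conclusions

In a large field, point sensors reading Gaussian plumes have the same threshold as the best abstract linear measurements: one sensor per leak. Counting sensors locally is enough to reach it. The choice of estimator matters, since every separable convex penalty raises the threshold by a factor of at least $2/(1+p)$.

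The results are asymptotic, and they assume that the forward model and the realized wind are known. Lemma 1 is proved by compactness, so Theorem 1 gives no explicit rate in $\sigma$. The constant in the linear operation count is exponential in the area of the windows used in the proof.

Three cases are not decided here: the critical budget $a=1$, the exact threshold of the elastic net in a two-dimensional field, and the threshold when fixed sensors pool readings from several winds.

# Supplemental Material

## Appendix I: Properties of the Plume Kernel

### I.1 Tail bounds

Use coordinates $(t,y)$, where $t$ is $K/|\beta|$ times the downwind coordinate. This change of variables and its inverse are uniformly bounded. Let

$$g(t,y,z)=(4\pi t)^{-1}e^{-(y^2+z^2)/4t}\,\mathbf 1_{t>0}$$

be the planar heat kernel. Then $A_x(t,y)=2|\beta|^{-1}g(t-t_x,y-y_x,H_x)$. The standard estimates are

$$|\partial_t^j\partial_{y,z}^{k}g|\le C_{j,k}\,(|t|+y^2+z^2)^{-1-j-|k|/2}.\tag{6}$$

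Since $H_x\ge H_-$, they give

$$A_x^2+\|\nabla^2A_x\|\le C\big(1+|t-t_x|+(y-y_x)^2\big)^{-2}.$$

The quantity in parentheses is at most $T$ for at most $CT^{3/2}$ sources, and it is at least $c|s-x|$. Summing over dyadic ranges of $T$ yields

$$\sum_{x:\,|x-s|\ge w}\big(A_x(s)^2+\|\nabla^2A_x(s)\|\big)\le C(1+w)^{-1/2}\qquad(w\ge0).\tag{7}$$

### I.2 Proof of Lemma 1

Put $x_0$ at the origin and define

$$U(t,y,z)=\sum_xu_x\sum_{\pm}g(t-t_x,\,y-y_x,\,z\pm H_x).$$

Then $U(t,y,0)=|\beta|f_u(t,y)$.

Suppose the lemma is false. Then there are functions $U_k$ of this form, affine functions $b_k$, and sets $E_k\subset(0,R']\times[-R',R']$ of area at least $\alpha'>0$, such that

$$\sup_{E_k}|U_k(\cdot,\cdot,0)-b_k|\to0.$$

The sources are uniformly separated, and their heights and coefficients lie in compact sets. Along a subsequence, the configurations therefore converge locally to a separated, possibly infinite, configuration with $|u_0|\ge\nu$.

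The series $U$ may diverge for the limit configuration, so we work with two derivatives in $t$. Let $W$ be the series for $\partial_t^2U$, differentiated term by term. By (6) and the count in I.1, the tails of this series and of its derivatives are small, uniformly over configurations. It follows that:

- $W$ is smooth and solves $W_t=W_{yy}+W_{zz}$ away from the poles $(t_x,y_x,\pm H_x)$.
- $W$ is even in $z$, and is bounded on $\{z\ge h\}$ for each $h>H_+$.
- $W_k=\partial_t^2U_k$ converges to $W$ locally uniformly on $\{z=0\}$.

*Step 1: $W(\cdot,\cdot,0)$ vanishes on a set of positive area in $\{t>0\}$.* Let

$$\tilde U_k(t,y)=\int_0^t(t-t')W_k(t',y,0)\,dt',$$

and define $\tilde U$ from $W$ in the same way. For fixed $y$, the functions $\tilde U_k$ and $U_k(\cdot,\cdot,0)-b_k$ differ by an affine function of $t$. Such functions are annihilated by

$$\Lambda\varphi=(t_2-t_3)\varphi(t_1,y)+(t_3-t_1)\varphi(t_2,y)+(t_1-t_2)\varphi(t_3,y).$$

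By Hölder's inequality, the set of $(t_1,t_2,t_3,y)$ with all three points $(t_j,y)$ in $E_k$ has measure at least $\alpha'^3/(2R')^2$. On this set $\Lambda\tilde U_k\to0$ uniformly. Also $\tilde U_k\to\tilde U$ uniformly on bounded sets.

Hence, within $(0,R']^3\times[-R',R']$, the set $\{|\Lambda\tilde U|\le\varepsilon\}$ has at least that measure for every $\varepsilon>0$. So does $\{\Lambda\tilde U=0\}$.

By Fubini's theorem, for a set of $y$ of positive measure, $\tilde U(\cdot,y)$ equals an affine function on a set of positive measure. All derivatives of a smooth function vanish almost everywhere on its zero set. Since $\partial_t^2\tilde U=W(\cdot,\cdot,0)$, the claim follows.

*Step 2: $W$ vanishes on a crosswind plane.* By Step 1 and the same fact about zero sets, all $(t,y)$-derivatives of $W$ vanish at some point $(t_*,y_*,0)$ with $t_*>0$. We may take $t_*$ outside the countable set $\{t_x\}$.

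Odd $z$-derivatives vanish at $z=0$ by symmetry. Even ones reduce to $(t,y)$-derivatives through $\partial_z^2=\partial_t-\partial_y^2$. So $W(t_*,\cdot,\cdot)$ vanishes to infinite order at $(y_*,0)$. Solutions of the heat equation are real analytic in space, and therefore $W(t_*,\cdot,\cdot)\equiv0$.

*Step 3: $W$ vanishes upwind of that plane.* Fix $h>H_+$. In the half-space $z\ge h$, the function $W$ is a bounded solution for all times. Stopping Brownian motion at $z=h$ gives, for all $a>0$ and all $y$,

$$0=W(t_*,y,h+a)=\int_0^\infty\frac{a\,e^{-a^2/4t}}{\sqrt{4\pi}\,t^{3/2}}\ \big[e^{t\partial_y^2}W(t_*-t,\cdot,h)\big](y)\,dt .$$

After division by $a$, this is a Laplace transform in the variable $1/4t$, evaluated at $a^2$. The bracket is bounded and continuous, so it vanishes for all $t>0$ and all $y$.

The heat semigroup is injective on bounded functions. Hence $W=0$ for $t<t_*$ and $z>H_+$. By spatial analyticity, $W(t,\cdot,\cdot)\equiv0$ for every $t<t_*$ outside $\{t_x\}$.

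However, $W(t,0,H_0)=u_0/(2\pi t^3)+O(1)$ as $t\downarrow0$, and $u_0\ne0$. This is a contradiction. ∎

## Appendix II: The Optimal Budget

### II.1 Random convex constraints

**Lemma 2.** *Let $\mathcal C\subset\mathbb R^d$ be closed and convex, and let $\mathcal C_i$, $i\in I$, be finitely many independent random closed convex sets. Suppose $\mathbb P(z\in\mathcal C_i)\le\alpha\le1$ for all $z\in\mathcal C$ and all $i$. Then*

$$\mathbb P\Big(\mathcal C\cap\bigcap_{i\in I}\mathcal C_i\neq\emptyset\Big)\le2^{|I|}\alpha^{|I|-d}.$$

*Proof.* For $J\subset I$, let $z_J$ be the point of least norm in $\mathcal C\cap\bigcap_{i\in J}\mathcal C_i$, when this set is non-empty. Suppose $z_I$ exists.

The sets $\mathcal C\cap\mathcal C_i$ and the open ball $\{|z|<|z_I|\}$ have no common point. By Helly's theorem, at most $d+1$ of them already have none. The ball must be among these, because the others contain $z_I$. So $z_I=z_J$ for some $J$ with $|J|\le d$.

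For fixed $J$, the point $z_J$ is independent of the remaining sets. It lies in all of them with probability at most $\alpha^{|I|-d}$. Summing over $J$ gives the bound. ∎

### II.2 Proof of Proposition 1

*Choice of parameters.* Let $S$ be the set of leaks, and write $m(G)=\sum_{x\in G}p_x$. Take $R=Mr$ with $M$ large, and let $L\ge R$. At most $4L^2/R^2$ blocks meet the field, and only these are used.

Call a region *admissible* if its intersection with each block is either empty or the part of the block weakly downwind of a crosswind line. Admissible regions cut out at most $(CR^2)^{4L^2/R^2}$ different subsets of $X$. If $M$ is large in terms of $\eta$, Hoeffding's inequality and a union bound show that, with probability tending to 1,

$$|S\cap G|\le m(G)+\eta L^2\ \text{ for all admissible }G,\qquad \#\{x:0<\theta_x\le\eta\}\le C\eta L^2.\tag{8}$$

Fix such a $\theta$. From now on, only the sensor displacements are random.

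By (7), on the 1-neighborhood of a block, any $f_u$ is within $C_1R^2\|u\|_\infty$ of an affine function. Let $J=\lceil\Gamma/\eta\rceil$, and define $\alpha$ by $\alpha^\eta=64^{-\Gamma}/2$. Set $\nu_0=\eta$. Given $\nu_j$, let $\tau_j$ be supplied by Lemma 1 for radius $2R$, level $\nu_j$ and area $\alpha\pi\rho^2$. Put

$$\nu_{j+1}=\min\Big\{\nu_j,\ \frac{\tau_j}{2C_1R^2}\Big\},\qquad \tau=\tfrac12\sqrt\eta\,\min_{j<J}\tau_j .$$

*Step 1: a gap in the sizes of the errors.* Let $\theta'$ and $b$ satisfy the hypotheses. Let $S'$ be the support of $\theta'$, and put $u=\theta'-\theta$.

Let $G_j$ consist of the points that are weakly downwind of some source in their own block with $|u_x|\ge\nu_j$. These regions are admissible and increase with $j$. So for some $j<J$, the set $G_{j+1}\setminus G_j$ contains at most $N/J\le\eta L^2$ sources. Write $G=G_j$ and $G'=G_{j+1}$.

*Step 2: counting unknowns.* Outside $G'$ we have $|u_x|<\nu_{j+1}\le\eta$. So every leak outside $G'$ with $\theta_x>\eta$ belongs to $S'$. Since $|S'|\le|S|$, (8) gives

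$$|S'\cap G'|\le|S\cap G'|+C\eta L^2\le m(G)+C\eta L^2.\tag{9}$$

Consequently,

$$\|u\|_2^2\le|S\cap G'|+|S'\cap G'|+\eta^2N\le2m(G)+C\eta L^2.\tag{10}$$

*Step 3: counting equations.* Call a cell *exposed* if its closed 1-neighborhood is strictly downwind of a source in the same block with $|u_x|\ge\nu_j$.

A cell that meets $G$ but is not exposed lies within distance 1 of the crosswind line bounding $G$ in its block. There are at most $CM$ such cells per block. Together they contain at most $CL^2/M\le\eta L^2$ sources, for $M$ large. So the exposed cells contain at least $(1+\gamma)(m(G)-\eta L^2)-D_r(1+\gamma)$ nominal sensor positions.

At most $\eta L^2$ sensors have $|(Fu-b)_i|>\tau_j/2$. Let $I$ be the set of the other sensors in exposed cells. Then

$$|I|\ge(1+\gamma)\,m(G)-D_r(1+\gamma)-3\eta L^2.\tag{11}$$

Let $\tilde u$ equal $u$ on $G'$ and zero elsewhere. Near each block, $f_{u-\tilde u}$ is within $\tau_j/2$ of an affine function. Hence there are affine functions $\tilde b_B$, one per block, with

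$$|f_{\tilde u}(s_i)-\tilde b_{B(i)}(s_i)|\le\tau_j\qquad(i\in I),\tag{12}$$

where $B(i)$ is the block containing the nominal position of sensor $i$.

*Step 4: the equations cannot greatly outnumber the unknowns.* Define the *type* of $(\theta',b)$ to consist of $j$, $I$, and the four sets

$$X\cap G',\qquad S'\cap G',\qquad X_\pm=\{x:\pm u_x\ge\nu_j\}.$$

There are at most $J\,16^N2^n$ types. For a given type, the pair $(\tilde u,\tilde b)$ lies in the closed convex set $\mathcal C$ defined by

$$\tilde u=0\text{ off }G',\qquad \tilde u=-\theta\text{ on }G'\setminus S',\qquad \|\tilde u\|_\infty\le1,\qquad \pm\tilde u\ge\nu_j\text{ on }X_\pm .$$

This set does not depend on the displacements. It has at most $d=|S'\cap G'|+12L^2/R^2$ free coordinates. By (9), $d\le m(G)+C\eta L^2$ for $M$ large.

The constraints (12) are convex in $(\tilde u,\tilde b)$ and independent across $i$. For $i\in I$, the disc in which $s_i$ falls is downwind of a source in $X_+\cup X_-$, and is within distance $2R$ of that source. By Lemma 1, any fixed point of $\mathcal C$ therefore satisfies the $i$th constraint with probability at most $\alpha$.

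By Lemma 2, the probability that some type with $|I|-d\ge\eta L^2$ occurs is at most

$$J\,16^N4^n\alpha^{\eta L^2}\le J\,2^{-L^2}.$$

Outside this event, $|I|\le m(G)+C\eta L^2$ for every $\theta'$ under consideration. Then (11) gives $\gamma\,m(G)\le D_r(1+\gamma)+C\eta L^2$. Substituting into (10) completes the proof. ∎

### II.3 Proof of Theorem 1(a)

We prove a uniform statement:

> For each $\eta>0$ there is $c_\eta>0$ with the following property. For each $\sigma>0$ there is $r$ such that, for large $L$, the condition $D_r(1)\ge\eta L^2$ implies $\Psi\ge c_\eta L^2$ for every estimator.

Part (a) follows by taking $\eta=\Delta(1)/2$.

By (7), choose $w\geq1$ so that $\sum_{|x-s|\ge w}A_x(s)^2\le\sigma^2/\Gamma$ for all $s$. Let $\mathcal D$ be the union of the cells with $m(Q)>n(Q)$. Let $X_0$ consist of the sources in $\mathcal D$ at distance at least $w+1$ from the boundary of their cell.

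This omits at most $CwL^2/r$ sources of $\mathcal D$, which is at most $\eta L^2/4$ for large $r$. So, for large $L$, with probability at least $1/2$,

$$k:=|S\cap X_0|\ge n(\mathcal D)+\eta L^2/2.$$

Condition on such an $S$, the wind, the sensor positions and the rates outside $X_0$. Reveal all of these to the estimator. Let $\vartheta\in\mathbb R^k$ contain the remaining non-zero rates.

Let $P$ be the orthogonal projection onto the span of the rows, restricted to $S\cap X_0$, of the sensors nominally in $\mathcal D$. Reveal $P\vartheta$ as well, which makes those sensors redundant. The complementary projection $P^\perp$ has rank $q\ge\eta L^2/2$.

The other readings are equivalent to $Y=F_0\vartheta+\sigma\epsilon$. These sensors are at distance at least $w$ from $X_0$, so $\|F_0\|_F^2\le\sigma^2L^2$. Since $\operatorname{Cov}\vartheta\preceq I$, the Gaussian channel bound gives

$$I(\vartheta;Y\mid P\vartheta)\le I(\vartheta;Y)\le\frac{\|F_0\|_F^2}{2\sigma^2}\le L^2 .$$

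The differential entropies satisfy $h(\vartheta)\ge-k\log\kappa$ and $h(P\vartheta)\le\frac k2\log(2\pi e)$. Therefore

$$h(P^\perp\vartheta\mid P\vartheta,Y)=h(\vartheta)-h(P\vartheta)-I(\vartheta;Y\mid P\vartheta)\ge-CL^2 .$$

A $q$-dimensional vector with conditional entropy $h$ cannot be estimated with mean squared error below $q\,e^{2h/q}/(2\pi e)$. Hence $\Psi\ge c\,\eta\,e^{-C/\eta}L^2$. ∎

### II.4 Proof of Theorem 1(b) and (c)

Assume $\gamma\le1$, without loss of generality. Fix $\eta$, choose $r$ with $\limsup D_r(1+\gamma)/L^2\le\eta$, and take $R$ and $\tau$ from Proposition 1.

(b) With probability tending to 1, $\theta$ is feasible in (5). Then $\|\hat\theta\|_0\le\|\theta\|_0$ and

$$\|F(\hat\theta-\theta)\|_2^2\le16\Gamma\sigma^2L^2.$$

For small $\sigma$, Proposition 1 applies with $b=0$. The squared error never exceeds $N$, so $\limsup\Psi/N\le C\eta/\gamma$. Since $\eta$ is arbitrary, (4) holds.

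(c) Divide the field into square windows of fixed side $L_1$, a multiple of $R$. In each window, use only sensors from blocks at distance more than $w+1$ from its boundary. Use at most $\lceil2m(Q)\rceil$ of them per cell.

These restrictions increase the shortfall of the window by at most $C(w+R)L_1$. The numbers of sources and retained sensors in a window are at most an absolute constant times $L_1^2$. We may assume that $\Gamma$ exceeds this constant.

By (7), the sources outside the window add a blockwise affine vector to the retained readings, up to an error of $CR^2w^{-1/2}$ per reading. Estimate the rates inside the window by the sparsest vector in the unit cube that fits these readings within $\tau L_1/2$, modulo blockwise affine vectors. Output zero if there is none. This takes one quadratic program for each possible support in the window.

Choose $w$ large, $\sigma$ small, and then $L_1$ large. The added shortfall is then at most $\eta L_1^2$. With probability at least $1-\eta$, the true rates are feasible and the conclusion of Proposition 1 holds in the window. Summing over the $O(N)$ windows gives $\limsup\Psi/N\le C\eta/\gamma$. ∎

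### II.5 Proof of Corollary 1

If $a<1$, then $D_r(1)\ge m-n\ge cL^2$ for every $r$ and every layout, once $L$ is large. The uniform statement in II.3 applies.

If $a>1$, choose $\gamma>0$ with $1+\gamma<a$, and put $\lceil(1+\gamma)m(Q)\rceil$ sensors in each cell. For large $r$ and $L$, this uses at most $(1+\gamma)m+4L^2/r^2\le n$ sensors. Place the rest anywhere. Then $D_r(1+\gamma)=0$, so Theorem 1(b) applies. Finally, the infimum over layouts is at most the average over perturbations. ∎

## Appendix III: The Limit of Convex Regularization

### III.1 Random faces of a polyhedron

We use the Dehn–Sommerville relations and the Upper Bound Theorem in the following form (McMullen, 1970; Ziegler, 1995, Chapter 8). Let a simple $d$-polytope have at most $M_1$ facets, and let $f_k$ be its number of faces of codimension $k$. Define $h_i$ by

$$\sum_{k=0}^df_kz^k(1-z)^{d-k}=\sum_{i=0}^dh_iz^i .$$

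Then $h_i=h_{d-i}$ and $0\le h_i\le\binom{M_1-d+i-1}{i}$.

**Lemma 3.** *Let a polyhedron in $\mathbb R^d$ be given by $M\ge d/2$ inequalities. Suppose that at each of its points the tight inequalities have linearly independent normals. Let $T$ contain each inequality independently with probability $p$. Then*

$$\mathbb P(T\text{ is the tight set of some point})\le\frac2{1-p}\,\mathbb P\big(\operatorname{Bin}(M-\lfloor d/2\rfloor,p)\le d/2\big).$$

*Proof.* The right side increases with $d$. We may therefore pass to the span of the normals and assume that they span $\mathbb R^d$. The case $d=0$ and the empty polyhedron are immediate.

Truncate the polyhedron by one half-space that makes it bounded and contains all vertices in its interior. The result is a simple polytope with at most $M_1=M+1$ facets. Every original face contains a vertex, so it survives. The probability is thus at most

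$$\sum_kf_kp^k(1-p)^{M-k}=(1-p)^{M-d}\sum_ih_ip^i\le\frac2{1-p}\sum_{i\le d/2}\binom{M_1-d+i-1}{i}p^i(1-p)^{M_1-d}.$$

The last sum is the probability of at most $\lfloor d/2\rfloor$ successes before the $(M_1-d)$th failure. This equals $\mathbb P(\operatorname{Bin}(M_1-\lceil d/2\rceil,p)\le d/2)$, which gives the bound. ∎

### III.2 Proof of Proposition 2

The hypothesis on $\delta$ is equivalent to $p(1-\delta/2)>\delta/2$. Choose an integer $q$ so large that $p'=(p-p/q)/(1-p/q)$ satisfies

$$p'\,(1-2p/q-\delta/2)>\delta/2.\tag{13}$$

Let $a_1<\dots<a_{q-1}$ be the $q$-quantiles of the rate of a leak, and let $a_0\in(0,a_1)$. Give each real number $z$ the label $\ell(z)=\#\{l:a_l<z\}$. Let $\mathcal L$ be the set of label vectors $(\ell(\psi_x(v_x)))_x$ with $v\in V$.

Let $\mu$ be the product measure under which each label is 0 with probability $1-p$, and is each of $1,\dots,q$ with probability $p/q$. The first three steps show that

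$$\mu(\mathcal L)\le e^{-c_0N}\tag{14}$$

for large $N$, with $c_0$ independent of $a_0$.

*Step 1: general position.* Choose one representative $v\in V$ for each element of $\mathcal L$. Since $\psi_x$ is monotone, there are thresholds $\tau_{x,0}<\dots<\tau_{x,q-1}$ such that every representative avoids them and has label $\#\{l:\tau_{x,l}<v_x\}$ at $x$.

These conditions on the thresholds are open. After a generic perturbation, any family of equations $v_x=\tau_{x,l}$ that has a solution in $V$ has linearly independent normals in $V$.

*Step 2: counting regions.* For $S\subset X$, consider the convex set

$$\mathcal C_S=\{v\in V:\ v_x>\tau_{x,0}\text{ for }x\in S,\ \ v_x<\tau_{x,0}\text{ for }x\notin S\}.$$

Distinct label vectors with support $S$ give distinct strict sign patterns on $\mathcal C_S$ of the functions $v_x-\tau_{x,l}$, where $x\in S$ and $1\le l<q$.

On any convex set, the number of strict sign patterns of finitely many affine functions is at most the number of subfamilies with a common zero in the set, counting the empty subfamily. This is the usual deletion–restriction induction. If a pattern of the other functions occurs with both signs of the last one, then by convexity it also occurs on the zero set of the last one.

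A subfamily with a common zero uses at most one $l$ for each $x$. Therefore

$$\mu(\mathcal L)\le\sum_{T\subset S\subset X}\ \sum_{l\in\{1,\dots,q-1\}^T}(1-p)^{N-|S|}\Big(\frac pq\Big)^{|S|}\ \mathbf 1\{\exists v\in\mathcal C_S:\ v_x=\tau_{x,l_x}\text{ for all }x\in T\}.\tag{15}$$

*Step 3: the sum is a probability.* The weights in (15) arise from the following experiment. Put each source in a set $O$ with probability $p/q$. Give every source outside $O$ a uniform $l_x\in\{1,\dots,q-1\}$. Independently, put each source outside $O$ in $T$ with probability $p'$. Set $S=O\cup T$.

If the event in (15) occurs, then $T$ is exactly the tight set of a point of the polyhedron

$$\{v\in V:\ v_x\le\tau_{x,l_x}\text{ for all }x\notin O\}.$$

Indeed, $v_x<\tau_{x,0}<\tau_{x,l_x}$ for $x\notin S$.

This polyhedron is determined before $T$ is drawn. Except with exponentially small probability, it has at least $(1-2p/q)N$ inequalities. Lemma 3 with $p'$ in place of $p$, together with (13) and Hoeffding's inequality, gives (14).

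*Step 4: from labels to squared error.* Let $\mu_0=\min(1-p,p/q)$. The label vectors within Hamming distance $\eta N$ of $\mathcal L$ have measure at most

$$\mu(\mathcal L)\sum_{j\le\eta N}\binom Nj\mu_0^{-j}\le e^{-c_0N/2},$$

for a small $\eta>0$ that does not depend on $a_0$.

Let $\ell^*_x=0$ if $\theta_x=0$. Otherwise, let $\ell^*_x\in\{1,\dots,q\}$ be the index of the quantile interval containing $\theta_x$. The vector $\ell^*$ has law $\mu$.

Call $x$ *ambiguous* if $\theta_x>0$ and $\theta_x$ is within $a_0$ of one of $a_0,\dots,a_{q-1}$. Choose $a_0$ so small that this has probability at most $\eta/4$. Then at most $\eta N/2$ sources are ambiguous, except with exponentially small probability.

At any other source, $|\psi_x(v_x)-\theta_x|<a_0$ implies $\ell(\psi_x(v_x))=\ell^*_x$. A total squared error below $a_0^2\eta N/2$ thus places $\ell^*$ within Hamming distance $\eta N$ of $\mathcal L$. This has exponentially small probability. ∎

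### III.3 Proof of Theorem 2

Let $v=\sigma^{-2}F^T(\Phi-F\hat\theta)$. For $\lambda_1>0$, the optimality conditions of (3) are

$$\hat\theta=\Big(\frac{v-\lambda_2\mathbf 1}{2\lambda_1}\Big)_+ .$$

Apply Proposition 2, with a slightly larger $\delta$, to $\psi_x(z)=z_+$ and the span of $\mathbf 1$ and the rows of $F$. Neither the function nor the subspace depends on $\Phi$, $\sigma$, $\lambda_1$ or $\lambda_2$. The least-norm solution for $\lambda_1=0$ is the limit as $\lambda_1\downarrow0$, so it obeys the same bound.

For a general penalty, replace $g_x(z)$ by $g_x(z)+z^2/k$. The minimizer is then $(\psi_x(v_x))_x$, where $v$ lies in the row space of $F$ and $\psi_x$ is the derivative of the convex conjugate of the modified penalty. This function is finite and non-decreasing, so Proposition 2 applies uniformly in $k$.

Whenever the original problem has a minimizer, these solutions converge to the one of least norm as $k\to\infty$. If that minimizer has squared error below $cN$, then so do the modified solutions for all large $k$. Fatou's lemma bounds the probability of this event by $e^{-cN}$. ∎

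## Appendix IV: Proof of Theorem 3

Along the sensor line, (1) takes the form

$$A_x(s)=A_0\,e^{-\omega\delta(s-x)^2/2},$$

where $A_0$ and $\omega$ range over compact subsets of $(0,\infty)$. Condition on the wind, and put $u=\hat\theta-\theta$ and $\zeta=Fu$.

*Step 1: preliminary bounds.* Comparing the objective (3) at $\hat\theta$ and at $\theta$ gives $\mathbb E\|\zeta\|_2^2\le C\sigma^2N$.

Let $i(x)$ be the sensor nearest to $x$. By non-negativity, $\hat\theta_x\le C(F\hat\theta)_{i(x)}$. The entries of $F\theta$ are bounded, so

$$|u_x|\le C(1+|\zeta_{i(x)}|),\qquad \sup_s|f_u(s)|\le C(1+\|\zeta\|_2),\tag{16}$$

where $s$ ranges over the whole sensor line.

*Step 2: covering the leaks by adjacent pairs.* Scan the sources from left to right. If the current source $z$ leaks, put $z$ and $z+1$ in a set $Z$ and move to $z+2$. Otherwise move to $z+1$. Then $Z$ contains all leaks, and the inspected sources leak independently with probability $p$.

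If an interval of $k$ integers contains at least $2j$ points of $Z$, then at least $j$ pairs begin in it. The $j$th of them begins within the first $k-j+1$ inspections in the interval. So this event has probability at most $\mathbb P(\operatorname{Bin}(k-j+1,p)\ge j)$.

Fix $\delta'$ with $2p/(1+p)<\delta'<\delta$, and let $\ell\ge1$. By Hoeffding's inequality, the interval contains more than $\delta'k+\ell$ points of $Z$ with probability at most $Ce^{-c(k+\ell)}$.

Call a source *good* if this happens for no interval containing it. Each source is good with probability at least $1-Ce^{-c\ell}$.

*Step 3: a local test function.* Translate a good source to 0. Let $s_0$ be the nearest sensor position and put $s_k=s_0+k/\delta$ for all $k\in\mathbb Z$. For $Y\subset Z$, define

$$P_Y(w)=\prod_{z\in Y,\,z>0}(1-we^{-\omega z})\prod_{z\in Y,\,z\le0}(1-e^{\omega z}/w),\qquad \phi_Y(x)=e^{-\omega\delta(x-s_0)^2/2}P_Y(e^{\omega x}).$$

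On the circle $|w|=e^{\omega t}$ with $t\ge0$, the inequality $\log(1+e^a)\le a_++e^{-|a|}$ gives

$$\log|P_Y(w)|\le\omega\int_0^t|Z\cap(0,t']|\,dt'+C\le\tfrac12\omega\delta't^2+C\ell(|t|+1).$$

The final bound holds for $t\le0$ by the symmetric argument.

Apply Cauchy's estimate with $t=k/\delta$. The coefficient of $w^k$ in $P_Y$ has modulus at most

$$\exp\Big(\frac{\omega\delta'k^2}{2\delta^2}-\frac{\omega k^2}{\delta}+C\ell(|k|+1)\Big).$$

Moreover,

$$e^{-\omega\delta(x-s_0)^2/2}e^{\omega kx}=A_0^{-1}e^{\omega ks_0+\omega k^2/2\delta}A_x(s_k).$$

Since $\delta'<\delta$, it follows that $\phi_Y(x)=\sum_kc_kA_x(s_k)$ with $|c_k|\le e^{C\ell^2-ck^2}$. Hence

$$\Big|\sum_x\phi_Y(x)u_x\Big|\le E:=e^{C\ell^2}\sum_ke^{-ck^2}|f_u(s_k)|\qquad\text{for all }Y\subset Z.\tag{17}$$

*Step 4: using non-negativity.* The zeros of $\phi_Z$ are simple and come in adjacent pairs, so $\phi_Z$ does not change sign on the integers. It vanishes on $Z$, and $u_x\ge0$ for $x\notin Z$. Thus (17) gives

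$$\sum_{x\notin Z}|\phi_Z(x)|\,u_x\le E.$$

Now take $Y=Z\setminus\{0\}$. Then $|\phi_Y(0)|\ge c$, because $\prod_{j\ge1}(1-e^{-\omega j})>0$. At every integer $x\ne0$, we have $|\phi_Y(x)|\le|\phi_Z(x)|/(1-e^{-\omega})$. Applying (17) again yields $|u_0|\le CE$.

*Step 5: summation.* Use this bound at the good sources whose distance from both ends of the line is at least $\sqrt N$. By (16), the positions $s_k$ that carry no sensor contribute at most $e^{C\ell^2-cN}(1+\|\zeta\|_2)$ to $E$. At all other sources, use the first bound in (16).

Squaring, summing and taking expectations gives

$$\limsup_{N\to\infty}\Psi/N\le e^{C\ell^2}\sigma^2+Ce^{-c\ell}.$$

Taking $\ell$ to be a small constant multiple of $\sqrt{\log(1/\sigma)}$ proves the theorem. ∎
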